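\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\spr}{sp}

\begin{document}
\title{When Can Consensus Algorithms Be Stopped Locally without Delay?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the time that nodes lose in detecting approximate consensus. The local stopping rule of Xie, You and Wu loses a factor of the diameter $D$ in accuracy and, like the max--min rules, is late by at least $D$ slots. We show that both losses are avoidable after a warm-up time that does not depend on the number of nodes. The setting is synchronous scalar consensus in exact arithmetic, with constant weights and positive self-weights on a strongly connected digraph. Given $D$, a tolerance $\delta$ and an arbitrarily small margin $\eta$, all nodes stop together. They never stop before $\delta$-consensus, and they have stopped once $(1-\eta)\delta$-consensus holds and the warm-up is over. With a longer warm-up, one extra bit per slot and a constant number of registers per neighbor suffice. Finally, we prove lower bounds for deterministic anonymous rules, which show that the optimal warm-up changes its order when the smallest self-weight crosses $1/2$.
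\end{abstract}

\section{Introduction}
This work designs local rules that stop a consensus algorithm at the moment when the nodes come to agree. Let $T(\delta)$ be the first time at which all states differ by less than $\delta$. No node may stop before $T(\delta)$, and the number of further slots that the nodes need is called the \emph{response time} \cite{xyw}. In a network of diameter $D$, news from the farthest node is $D$ slots old on arrival. A response time of $D$ therefore looks unavoidable.

Xie, You and Wu \cite{xyw} compare neighboring states with a threshold $\epsilon$ and spread the outcomes by an integer counter. Their main theorem says that global $(\epsilon D)$-consensus holds once some counter reaches $D+1$. The messages are short, but one has to take $\epsilon=\delta/D$. The nodes may thus wait for the disagreement to shrink by a further factor $D$, and then wait for the counter. The resulting bound on the response time is
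\begin{equation}\label{old}
h\Big\lceil\frac{-\log D}{\log(1-\tau(A^h))}\Big\rceil+D+1,
\end{equation}
where $\tau(A^h)\in(0,1)$ is the ergodic coefficient of a power of the weight matrix.

The max--min rule of Yadav and Salapaka \cite{yadav} avoids the factor $D$ by sending two additional real numbers. It has been extended to delays \cite{prakash}, switching graphs \cite{saraswat}, vector states \cite{melbourne} and quantized messages \cite{makridis}. All these tests certify states that are at least $D$ slots old, so the delay remains. A different approach recovers the limit exactly from the linear recurrence satisfied by the state of a node \cite{sundaram,yuan}, and it can be equipped with a termination mechanism \cite{charalambous}. In general, its time and memory grow linearly with the number of nodes, even when $D$ is small.

Our rule applies the max--min test to \emph{predicted} states, so that the verdict on time $k$ arrives at time $k$. We treat fixed strongly connected networks with positive self-weights, scalar states, a common clock and exact arithmetic. For any margin $\eta\in(0,1/4]$, all nodes stop at a common time $K$ with
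\begin{equation}\label{goal}
T(\delta)\le K\le\max\{T((1-\eta)\delta),\,W\}.
\end{equation}
As in \cite{xyw}, the only global information needed is $D$. Once the \emph{warm-up} $W$ has passed, the factor $D$ is replaced by $1/(1-\eta)$ and the additive delay is gone.

Let $a$ be the smallest self-weight, let $2^\ell\delta$ bound the initial disagreement, and put $L=\log(1/\eta)$. For fixed $a$, and for $D\ge2$ and $\ell\ge1$, the shortest warm-up of a deterministic anonymous rule is
\begin{equation}\label{summary}
W^*=\begin{cases}
\Theta(D+L),&a>1/2,\\
\Theta(\ell/\log\ell)\ \text{ as $\ell\to\infty$ with $D,\eta$ fixed},&a=1/2,\\
\Theta(D+L+\ell),&a<1/2.
\end{cases}
\end{equation}
The rule that attains these orders sends $O(D)$ real numbers per slot and stores $O(W)$ of them. A second rule sends one extra bit per slot and keeps a constant number of registers per in-neighbor. Its warm-up is $O((DL+\ell)^{1+\varepsilon})$ for any fixed $\varepsilon>0$.

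Local prediction and polynomial filters have been used before to accelerate consensus \cite{aysal,kokio}. Related ideas are the approximation of matrix powers by polynomials of lower degree \cite{sachdeva} and universal filters for unknown linear systems \cite{marsden}. A stopping rule needs a worst-case error bound relative to the disagreement at the predicted time, for an unknown and possibly non-diagonalizable matrix. Lemma \ref{filter} provides such a bound.

The paper is organized as follows. Section \ref{model} formulates the problem. Section \ref{design} constructs the predictor and the two rules. Section \ref{sens} studies the response time and proves the lower bounds. Section \ref{concl} concludes.

\textbf{Notation:} The digraph $\mathcal G$ has $N\ge2$ nodes, and $\mathcal N_i^-$ is the set of in-neighbors of node $i$. The \emph{spread} $\spr(y)=\max_iy_i-\min_iy_i$ is a seminorm that no row-stochastic matrix increases. We write $\log$ for the binary logarithm. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $a$ and $\varepsilon$, and on any parameter declared fixed.

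\section{Local Stopping Scheme with a Warm-up}\label{model}
\subsection{Consensus Algorithms}
The nodes run
\begin{equation}\label{sys}
x(k+1)=Ax(k),\qquad x(0)\in\mathbb R^N,
\end{equation}
where $A=(\alpha_{ij})$ is row stochastic and $\alpha_{ij}>0$ exactly when $j\in\mathcal N_i^-\cup\{i\}$. This is the model of \cite{xyw}.

\begin{ass}\label{conn}
$\mathcal G$ is strongly connected, and the nodes know an upper bound $D$ on its diameter.
\end{ass}

Put $d(k)=\spr(x(k))$ and $T(\delta)=\min\{k:d(k)<\delta\}$. Both always refer to the iteration (\ref{sys}) without stopping. With $\tau(A)=\min_{i\ne j}\sum_l\min\{\alpha_{il},\alpha_{jl}\}$, one has the classical inequality \cite{seneta}
\begin{equation}\label{erg}
d(k+h)\le(1-\tau(A^h))\,d(k).
\end{equation}
Since $A^D$ has positive entries, $d(k)$ is nonincreasing and tends to zero geometrically. Unless stated otherwise,
\[
a=\min_i\alpha_{ii},\qquad b=1-a,\qquad \ell=\max\{1,\log(d(0)/\delta)\},\qquad L=\log(1/\eta).
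\]

\subsection{Local Stopping Scheme}
All nodes start at time $0$ and run the same deterministic program. They have no identifiers, and they tell their in-neighbors apart only by local port numbers. Initially, node $i$ knows $x_i(0)$, its own weights, $D$, $\delta$ and $\eta\in(0,1/4]$. At time $k$ it decides from its memory whether to stop. If it continues, it broadcasts $x_i(k)$ and an auxiliary message in slot $k$. The messages it receives then determine its memory at time $k+1$.

\begin{defi}[warm-up]
A rule has warm-up $W$ if each node stops at a time $K$ satisfying (\ref{goal}). Its response time $T_r$ is the last stopping time minus $T(\delta)$.
\end{defi}

A \emph{flood} consists of $D$ rounds in which each node replaces a value by the maximum of this value and those of its in-neighbors. Afterwards every node holds the global maximum. Minima are found in the same way, and a flood of bits computes their OR.

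\section{Local Stopping Rules Based on Prediction}\label{design}
\subsection{Prediction of the Spread}
Node $i$ obtains the $i$th entry of $P(A)x(k)$ from its own states $x_i(k),\dots,x_i(k+\deg P)$. To look $H$ slots ahead, we therefore approximate $A^n$ by a polynomial of degree at most $n-H$.

\begin{lem}\label{filter}
Let $a\in(0,1)$, $g\in(0,1]$ and $\nu=2a-1-g$. For an integer $H\ge1$, put
\begin{equation}\label{M}
M=\Big\lceil\frac8g\Big((H+2)\ln\frac{10}g+\ln\frac8\eta\Big)\Big\rceil .
\end{equation}
For each $n\ge M$ there is a real polynomial $P$ of degree at most $n-H$ with the following property. For every row-stochastic matrix $A$ with diagonal entries at least $a$, and every vector $y$,
\begin{equation}\label{err}
\spr(A^ny-P(A)y)\le\frac\eta8\spr(A^ny)+9^M\Big(|\nu|+\frac g2\Big)^n\spr(y).
\end{equation}
If $\nu=0$, the last term can be omitted.
\end{lem}

\begin{proof}
The matrix $B=(A-aI)/b$ is row stochastic. For a real power series $f(u)=\sum_jf_ju^j$, let $\|f\|=\sum_j|f_j|$. This norm is submultiplicative. On series of finite norm, $f\mapsto f(B)$ preserves sums and products, and
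\begin{equation}\label{calc}
\spr(f(B)y)\le\|f\|\spr(y).
\end{equation}
Write $\lambda=a+bu$, $\kappa=b/(b+g)$ and $\gamma=1-\kappa\ge g/2$. Then $\lambda-\nu=(b+g)(1+\kappa u)$. Define
\[
s=\frac{(1+\kappa)g}{\lambda-\nu}=\frac{1-\kappa^2}{1+\kappa u},\qquad
R=\sum_{j=0}^{H-1}\binom Mj s^j(1-s)^{M-j}.
\]
By the binomial theorem, $1-R$ is a polynomial in $s$ of degree at most $M$ that is divisible by $s^H$. Partial fractions therefore give
\begin{equation}\label{P}
\lambda^n(1-R)=P(\lambda)+E,\qquad \deg P\le n-H,\qquad E=\sum_{j=1}^M\frac{e_j}{(\lambda-\nu)^j}.
\end{equation}
This defines $P$, and $\lambda^n-P=R\lambda^n+E$. By (\ref{calc}), it suffices to bound $\|R\|$ and $\|E\|$.

We have $\|s\|=1+\kappa\le2$ and $1-s=\kappa\phi$, where $\phi=(u+\kappa)/(1+\kappa u)$. On $|u|=1$, $|\phi|=1$ and $|\phi'|\le2/\gamma$. If $f$ is analytic on the closed unit disc, the Cauchy--Schwarz inequality and Parseval's identity give $\|f\|\le|f(0)|+2\max_{|u|=1}|f'|$. Hence $\|\phi^j\|\le1+4j/\gamma\le5M/\gamma$ for $j\le M$.

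For $j<H$ we have $2^j\le(4/\gamma)^H(\gamma/2)^j$. Using also $Me^{-\gamma M/4}\le4/\gamma$, we obtain
\begin{align*}
\|R\|&\le\frac{5M}\gamma\sum_{j<H}\binom Mj2^j\kappa^{M-j}
\le\frac{5M}\gamma\Big(\frac4\gamma\Big)^H\Big(1-\frac\gamma2\Big)^M\\
&\le\Big(\frac5\gamma\Big)^{H+2}e^{-\gamma M/4}
\le\Big(\frac{10}g\Big)^{H+2}e^{-gM/8}\le\frac\eta8 .
\end{align*}

On the circle $|\lambda-\nu|=g/2$ we have $|s|\le4$, so $|1-R|\le(|s|+|1-s|)^M\le9^M$. Cauchy's estimate for Laurent coefficients yields
\[
|e_j|\le(g/2)^j\,9^M(|\nu|+g/2)^n .
\]
Since $\|(\lambda-\nu)^{-1}\|=1/g$, it follows that $\|E\|\le9^M(|\nu|+g/2)^n$. If $\nu=0$, then $\lambda^n(1-R)$ is a polynomial because $n\ge M$, and $E=0$.
\end{proof}

We choose the window length $n=n(H)$ as follows. If $a>1/2$, take $g=2a-1$ and $n=M$. Then $\nu=0$, and the filter is simply
\[
P(\lambda)=\sum_{j=H}^M\binom Mj c^j(\lambda-c)^{M-j},\qquad c=\frac{2a-1}a .
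\]
If $a\le1/2$, take any $g\in(0,4a/3)$ and put
\begin{equation}\label{n}
\rho=1-2a+\frac{3g}2<1,\qquad n=M+\Big\lceil\frac{\ell+4M+L+3}{\log(1/\rho)}\Big\rceil .
\end{equation}
For $k\ge n$, define the prediction $p(k)=P(A)x(k-n)$. Its entry $p_i(k)$ is a fixed linear combination of $x_i(k-n),\dots,x_i(k-H)$.

\begin{lem}\label{test}
The following statements hold for $k\ge n$. They remain true if $P$ is built from any positive lower bound on $a$ and any upper bound on $\ell$.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item If $\spr(p(k))<(1-\eta/4)\delta$, then $k\ge T(\delta)$.
\item If $k\ge T((1-\eta)\delta)$, then $\spr(p(k))<(1-3\eta/4)\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma \ref{filter} to $y=x(k-n)$, whose spread is at most $2^\ell\delta$. The last term of (\ref{err}) is either absent or, by (\ref{n}), at most $\eta\delta/8$. Thus
\[
|\spr(p(k))-d(k)|\le\tfrac\eta8\,(d(k)+\delta).
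\]
If $d(k)\ge\delta$, this gives $\spr(p(k))\ge(1-\eta/4)\delta$. If $d(k)<(1-\eta)\delta$, it gives $\spr(p(k))<(1-3\eta/4)\delta$.
\end{proof}

\subsection{Design of the Stopping Method}
Fix $\varepsilon>0$ and take $H=D$. In each slot the nodes start floods on their current states and on their predictions, as in Algorithm \ref{alg}. At most $O(D)$ floods are in progress at any time.

\begin{algorithm}
\caption{Predictive stopping method at node $i$}\label{alg}
\begin{algorithmic}
\STATE At time $0$, start floods for $a$ and $d(0)$. At time $D$, use the results to compute $P$ and $W=n(D)$.
\FOR{$k=0,1,2,\dots$}
\STATE If $k\ge D$ and $d(k-D)<\delta$, stop.
\STATE If $k\ge W$ and $\spr(p(k))<(1-\eta/4)\delta$, stop.
\STATE Start a maximum and a minimum flood on $x_i(k)$.
\STATE If $k\ge W-D$, start a maximum and a minimum flood on $p_i(k+D)$.
\STATE Broadcast, advance all floods, and update $x_i$ by (\ref{sys}).
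\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{main}
Under Assumption \ref{conn} and from any initial state, Algorithm \ref{alg} stops all nodes at a common time $K$ with
\[
T(\delta)\le K\le\min\big\{T(\delta)+D,\ \max\{T((1-\eta)\delta),W\}\big\}.
\]
For a suitable choice of $g$,
\[
W\le\begin{cases}
O(D+L),&a>1/2,\\[2pt]
O\Big(D+L+\dfrac{\ell}{\log(2+\ell/(D+L))}\Big),&a=1/2,\\[8pt]
\dfrac{(1+\varepsilon)\,\ell}{\log(1/(1-2a))}+O(D+L),&a<1/2.
\end{cases}
\]
\end{thm}

\begin{proof}
By (\ref{M}), $W\ge M\ge2D$. The steps involving $W$ are therefore not needed before time $D$, when $P$ and $W$ become known. Node $i$ can compute $p_i(k+D)$ at time $k$, so the floods deliver $\spr(p(k+D))$ to all nodes at time $k+D$. All nodes thus evaluate the same conditions and stop together. The bounds on $K$ follow from Lemma \ref{test} and the monotonicity of $d$.

To estimate $W$, note that $M=O(g^{-2}(D+L))$ with an absolute constant. This settles the case $a>1/2$. If $a<1/2$, choose $g$, depending only on $a$ and $\varepsilon$, so small that $(1+\varepsilon)\log(1/\rho)\ge\log(1/(1-2a))$, and use (\ref{n}).

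If $a=1/2$, let $X=2+\ell/(D+L)$ and $g=\frac23X^{-1/4}$. Then $\rho=X^{-1/4}$ and
\[
W=O\big((D+L)\sqrt X+\ell/\log X\big).
\]
The claim follows from $\sqrt X=O(X/\log X)$.
\end{proof}

\subsection{A One-Bit Stopping Method}
In \cite{xyw}, a stopping rule is also expected to send little and to avoid storing past states. We now meet both requirements. The first step tests the spread of unbounded integers with a few bits. It combines the folklore bitwise computation of a maximum with the fact that residues determine the difference of two close numbers. The latter is used for decentralized learning in \cite{moniqua}.

\begin{lem}\label{bits}
Let $G\ge1$, and let $Z=2^z$ be the least power of two above $2G$. Suppose that each node $i$ knows an integer $v_i$ and the integers of its in-neighbors. Then all nodes can decide whether $\spr(v)\le G$ in $(4z+1)D$ rounds of one-bit broadcasts.
\end{lem}

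\begin{proof}
One flood checks that $|v_i-v_j|\le G$ on all edges. For each offset $o\in\{0,Z/2\}$, the nodes then find the maximum and minimum of the residues $r_i=(v_i+o)\bmod Z$. A maximum takes $z$ floods: starting from the leading bit, the remaining candidates flood their current bit, and those holding $0$ withdraw if the result is $1$. A minimum is found by complementing the bits. The nodes accept if the edge check succeeds and $\spr(r)\le G$ for some offset.

If $\spr(v)\le G$, the interval $(\min v,\max v]$ contains at most one multiple of $Z/2$. For one of the offsets, $v-r$ is therefore constant, and the nodes accept.

Conversely, suppose that they accept. On every edge, $(v_i-v_j)-(r_i-r_j)$ is a multiple of $Z$ of modulus at most $2G<Z$, hence zero. By connectivity $v-r$ is constant, so $\spr(v)\le G$.
\end{proof}

A \emph{test of the target $k$} applies Lemma \ref{bits} to
\[
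v_i=\lfloor4p_i(k)/(\eta\delta)\rfloor,\qquad G=4/\eta-2 .
\]
It takes $F=O(DL)$ rounds. Since $|\spr(v)-4\spr(p(k))/(\eta\delta)|<1$, Lemma \ref{test} gives
\begin{equation}\label{pass}
k\ge T((1-\eta)\delta)\ \Longrightarrow\ \text{the test passes}\ \Longrightarrow\ k\ge T(\delta).
\end{equation}
One bit per slot is too little to test every target in this way. The nodes therefore locate the stopping time roughly while it is still far away, and refine it as it approaches.

\begin{thm}\label{onebit}
Under Assumption \ref{conn}, for every fixed $\varepsilon>0$ there is a rule that stops all nodes simultaneously and has warm-up
\[
W=O\big((DL+\ell)^{1+\varepsilon}\big),
\]
where $\ell$ can be omitted if $a>1/2$. Node $i$ broadcasts one auxiliary bit per slot and uses $O(1+|\mathcal N_i^-|)$ real or integer registers.
\end{thm}

\begin{proof}
\emph{Initialization.} One flood decides whether $a>1/2$. If so, successive floods compare the self-weights with $1/2+2^{-j}$ for $j=2,3,\dots$, until a lower bound is found. Otherwise they compare them with $2^{-j}$ for $j=1,2,\dots$. This takes $O(D)$ slots. The bound found is used as $a$ from now on.

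If $a>1/2$, put $\bar\ell=0$, as the filter does not involve $\ell$. Otherwise take $g=2a/3$. Successive floods then find the least $m\ge0$ such that $|x_i(0)-x_j(0)|\le2^{2^m}\delta$ on all edges. The number $\bar\ell=2^m+\log D$ satisfies $\ell\le\bar\ell\le2\ell+\log D$ and is used in (\ref{n}).

The initialization ends at a time $k_0=O(D\log(2+\bar\ell))$. By (\ref{M}) and (\ref{n}), there is an integer $C$, depending only on $a$, with $n(H)\le CH$ for all $H\ge L+\bar\ell$.

\emph{Schedule.} Fix an integer $q\ge\max\{3(C+1),(C+1)^{1+1/\varepsilon}\}$, and set
\[
H_0=qF+1+\lceil L+\bar\ell\rceil,\qquad H_m=(C+1)H_{m-1}+q^m .
\]
Then $H_m\le(C+1)^mH_0+2q^m$. Let $r$ be the least positive integer with $(C+1)^rH_0\le q^r$, so that $H_r\le3q^r$. By minimality,
\[
q^{(r-1)/(1+\varepsilon)}\le(q/(C+1))^{r-1}<H_0 .
\]
Hence $W:=k_0+CH_r\le k_0+3CqH_0^{1+\varepsilon}$ has the stated order.

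A test of \emph{level $m$} has horizon $H_m$ and a target $k$ divisible by $q^m$. Each node accumulates the predictions for itself and for its in-neighbors, in one register each. This starts no earlier than $k-CH_m$ and is complete at time $k-H_m+1$. The test then uses the next $F$ slots that are congruent to $k/q^m$ modulo $q$. Its result is read at time $k-H_m+H_0$.

\emph{Search.} At level $r$, the nodes test the multiples of $q^r$ that are at least $W$, until one passes. They call it $J$ and abandon the other tests. Then, for $m=r-1,\dots,0$, they test the targets
\[
J-jq^m,\qquad j=q-1,\dots,1,
\]
at level $m$. As soon as one passes, it replaces $J$ and the others are abandoned. If none passes, $J$ is kept. After level $0$, the nodes stop at time $J$.

\emph{Feasibility.} When level $m$ ends, the current $J$ is a multiple of $q^m$ and is known to all nodes by time $J-H_m+H_0$. For $m\ge1$, the tests of the next level start no earlier than
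\[
J-q^m-CH_{m-1}=J-H_m+H_{m-1}\ge J-H_m+H_0 ,
\]
so they can be carried out. For $m=0$, the final $J$ is known by time $J$.

Two tests of level $r$ that use the same class of slots have targets at least $q^{r+1}>CH_r$ apart, so they do not overlap. At each lower level, the $q-1$ tests use different classes. Thus one bit per slot suffices, and at most $q$ tests are active at once. Expanding (\ref{P}) in powers of $1/\lambda$ expresses each coefficient of $P$ as a finite double sum of products of binomial coefficients and powers. It can be recomputed when needed with $O(1)$ registers.

\emph{Correctness.} The final $J$ has passed a test, so $J\ge T(\delta)$ by (\ref{pass}). Let $K^*=\max\{T((1-\eta)\delta),W\}$. We claim that $J<K^*+q^m$ after level $m$. For $m=r$ this follows from (\ref{pass}).

At a lower level, if the new $J$ is the earliest candidate, then $J<K^*+q^{m+1}-(q-1)q^m=K^*+q^m$. Otherwise the target $J-q^m$ was tested and failed, so $J-q^m<K^*$ by (\ref{pass}). This proves the claim, and $m=0$ gives $J\le K^*$.
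\end{proof}

\section{Sensitivity Analysis}\label{sens}
\subsection{Response Time}
We first give the counterpart of (\ref{old}).

\begin{cor}\label{resp}
Let Assumption \ref{conn} hold.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item Consider either rule, and suppose that $T(\delta)\ge W$. If $d(T(\delta))<(1-\eta)\delta$, then $T_r=0$. In any case, for each $h$ with $0<\tau(A^h)<1$,
\[
T_r\le h\Big\lceil\frac{\log(1-\eta)}{\log(1-\tau(A^h))}\Big\rceil .
\]
\item Fix $A$, $D$ and $x(0)$ such that $\liminf_kd(k)^{1/k}>\max\{0,1-2a\}$. This condition always holds if $a>1/2$ and $d(0)>0$. Run Algorithm \ref{alg} with $\eta=\min\{1/4,\ell^{-2}\}$ and a sufficiently small $\varepsilon$. Then $T_r=0$ for all $\delta\in(0,1)$ outside a set $S$ with $\int_S\mathrm d\delta/\delta<\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
In (a) we have $T_r\le T((1-\eta)\delta)-T(\delta)$, and (\ref{erg}) applies.

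For (b), write $A=aI+bB$ with $B$ row stochastic. Then $\spr(Ay)\ge(2a-1)\spr(y)$, which proves the assertion about $a>1/2$. In general, the hypothesis gives $d(k)\ge c\mu^k$ for some $c>0$ and $\max\{0,1-2a\}<\mu<1$. Hence $T(\delta)\ge\ell/\log(1/\mu)-O(1)$. As $L=o(\ell)$, Theorem \ref{main} yields $T(\delta)\ge W$ for all small $\delta$.

For such $\delta$, part (a) shows that $T_r>0$ requires $d(k)<\delta\le d(k)/(1-\eta)$, where $k=T(\delta)$. Since $d(k)$ decays geometrically, this forces $\eta=O(k^{-2})$. The exceptional tolerances belonging to $k$ thus have logarithmic measure $O(k^{-2})$, which is summable.
\end{proof}

\subsection{Optimality of the Warm-up}
We now regard $a\in(0,1)$, $D\ge2$, $\eta\in(0,1/4]$ and $\ell\ge1$ as known parameters. Consider all instances with self-weights at least $a$, diameter at most $D$ and $d(0)\le2^\ell\delta$. Let $W^*$ be the least integer warm-up that one rule of Section \ref{model} achieves on all of them. Messages and memory are unrestricted, and the nodes may also know $N$ and their out-degrees. Algorithm \ref{alg}, run with the given $a$ and $\ell$, shows that $W^*$ obeys the bounds of Theorem \ref{main}.

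The lower bounds use the symmetry argument for anonymous networks that goes back to Angluin \cite{angluin}. We begin with an idealized infinite system, built from the following parts.
\begin{itemize}
\item There are four \emph{paths} with positions $j=0,1,2,\dots$, each evolving by $y_j\gets ay_j+by_{j+1}$. Position $0$ is the \emph{head}. Two positive paths start from a sequence $w$, and two negative paths start from $-w$.
\item There are two \emph{readers} with initial state $\omega$. Each gives weight $a$ to itself and weight $b/2$ to each of two heads. Every head has one reader.
\item There is a \emph{hub} with constant state $\chi$.
\end{itemize}
In the \emph{mixed} wiring, each reader hears one positive and one negative path. In the \emph{matched} wiring, each reader hears two paths of the same sign. Spreads are defined by suprema and infima.

\begin{lem}\label{gadget}
Let $t\ge1$, $w_j=0$ for $j<t$, and $w_j\to0$. Suppose that the initial spread is at most $2^\ell\delta$. If, at some time $k^*\le t+2$, the spread is below $(1-\eta)\delta$ in the mixed wiring and above $\delta$ in the matched wiring, then $W^*>k^*$.
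\end{lem}

\begin{proof}
Cut each path at a position $\Lambda>t$, and give its last node state $0$ and self-weight $1$. This amounts to replacing $w_j$ by $0$ for $j\ge\Lambda$, and it changes each state by at most $\sup_{j\ge\Lambda}|w_j|$. Write the resulting matrix as $aI+bB_0$, and replace it by
\[
A=aI+b\big((1-\xi)B_0+\xi B_1\big).
\]
Here $B_1$ makes the hub average all other nodes and makes every other node copy the hub. The network is now strongly connected with diameter $2$, and its self-weights are at least $a$. For large $\Lambda$ and small $\xi>0$, both strict inequalities at time $k^*$ persist. The initial spread has not increased.

Number the ports of the four paths alike, and run any rule. By induction on $k$, the four nodes at position $j$ have equal memories at time $k$ whenever $j+k<t$. Indeed, they start alike, and they hear only position $j+1$ and the common broadcast of the hub. The heads therefore send identical messages in slots $0,\dots,t-1$.

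It follows that every node has the same memory in both wirings up to time $t$. At time $t+1$ only the readers can differ, and at time $t+2$ only the readers and the hub. If the warm-up is at most $k^*$, a head stops by time $k^*$ in the mixed wiring. It then also stops by time $k^*$ in the matched wiring, where $T(\delta)>k^*$. This contradicts (\ref{goal}).
\end{proof}

\begin{thm}\label{lower}
For deterministic anonymous rules and the parameters above, the following bounds hold.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item For every $a$, $W^*\ge D$ and $W^*\ge(L-3)/\log(1/(ab))$.
\item If $a<1/2$, then $W^*\ge(\ell-2\log(1/a))/\log(1/(1-2a))$.
\item If $a=1/2$, then $W^*\ge\ell/(3\log\ell)$ for all sufficiently large $\ell$.
\end{enumerate}
Consequently (\ref{summary}) holds. Moreover, for fixed $a<1/2$, $D$ and $\eta$,
\[
\lim_{\ell\to\infty}\frac{W^*}{\ell}=\frac1{\log(1/(1-2a))}.
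\]
\end{thm}

\begin{proof}
(a) Take a directed ring of $D+1$ nodes with a common self-weight $\alpha\in[a,1)$ such that $\alpha^D>1/2$. From the zero state, every node stops by time $W^*$. Now change one initial state to $2\delta$. Before time $D$, this node stays above $\delta$, while the node at distance $D$ stays at $0$ and notices no change. Hence $W^*\ge D$.

Next, let $t\ge1$ satisfy $(ab)^{t+1}>8\eta$. Put
\[
\omega=\delta/4,\qquad\beta=a^{t+1}\omega,\qquad\chi=\beta-(1-2\eta)\delta\le-\beta .
\]
Let $w_t=\beta$ and $w_j=0$ for $j\ne t$. The initial spread is at most $2\delta$, and all path states remain in $[-\beta,\beta]$.

At time $t+1$, both readers of the mixed wiring equal $\beta$, so the spread is $(1-2\eta)\delta$. A positive head is $0$ before time $t$ and equals $b^t\beta$ at time $t$. In the matched wiring, the spread at time $t+1$ is therefore at least
\[
(1-2\eta)\delta+(ab)^{t+1}\delta/4>\delta .
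\]
Lemma \ref{gadget} gives $W^*>t+1$. If the second bound in (a) failed, we could take $t=W^*-1\ge1$, a contradiction.

(b) Put $\omega=\chi=0$ and $\beta=\delta/(3a^2)$. For $t\ge1$, define $w$ by
\[
\sum_jw_jz^j=\frac{\beta z^t}{(b+az)^t}.
\]
Then $w_j\to0$ and $|w_j|\le\beta(1-2a)^{-t}$. As long as the head is zero, one update multiplies the generating function of a path by $(b+az)/z$. At time $t$, the heads thus equal $\pm\beta$ and all other states vanish.

At time $t+2$, the heads equal $\pm\delta/3$. The readers are $0$ in the mixed wiring and $\pm2ab\beta$ in the matched wiring. Since $b\ge a$, the two spreads are $2\delta/3$ and at least $4\delta/3$, respectively. Lemma \ref{gadget} gives $W^*>t+2$ whenever $a^{-2}(1-2a)^{-t}\le2^\ell$. If (b) failed, we could take $t=W^*$, a contradiction.

(c) Put $\omega=\chi=0$, $\beta=4\delta/3$, $\zeta=(200t)^{-2}$ and $\sigma=1-\zeta$. Define $w$ by
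\[
\sum_jw_jz^j=\frac{\beta(2z)^t}{(1+\sigma z)^t},
\]
so that $w_j\to0$ and $|w_j|\le\beta(2/\zeta)^t$. At time $t$ the readers are zero, and a positive path has generating function $\beta\psi^t$, where $\psi=(1+z)/(1+\sigma z)$.

On the unit circle, $|1+\sigma z|^2=\zeta^2+\sigma|1+z|^2$. Hence $|\psi|^j\le\sigma^{-t/2}\le2$ for $0\le j\le t$, and $|\psi^t-1|\le2t|\psi-1|$. The mean square of $\psi-1=\zeta z/(1+\sigma z)$ on the circle is $\zeta^2/(1-\sigma^2)\le\zeta$. Each coefficient of $\psi^t-1$ therefore has modulus at most $2t\sqrt\zeta=1/100$.

At time $t$, all states are thus within $\delta/75$ of the configuration used in (b), and updates preserve this bound. At time $t+2$, the mixed spread is at most $(2/3+2/75)\delta<3\delta/4$. The matched spread is at least $(4/3-2/75)\delta>\delta$. For $t=\lfloor\ell/(3\log\ell)\rfloor$ and large $\ell$, the initial spread is at most $\frac83(80000\,t^2)^t\delta\le2^\ell\delta$. Lemma \ref{gadget} proves (c).

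The remaining claims follow by comparing (a)--(c) with Theorem \ref{main}, and letting $\varepsilon\to0$ for the limit.
\end{proof}

\begin{rem}
By (a), $W^*\to\infty$ as $\eta\to0$. No rule in this class achieves (\ref{goal}) with $\eta=0$ and a finite warm-up valid for all these instances. Neither the margin nor the warm-up can therefore be removed from Theorem \ref{main}.
\end{rem}

The following example compares the rules on a standard network.

\begin{exmp}
Take a directed ring with $N$ nodes, self-weights $3/4$ and $D=N-1$, and let $x_j(0)=\delta\cos(2\pi j/N)$. Then $x_j(k)=\delta\mu^k\cos(2\pi j/N+\vartheta_k)$ for some phases $\vartheta_k$, where
\[
\mu=|3+e^{2\pi\mathrm i/N}|/4=1-\Theta(N^{-2}).
\]
Thus $2\delta\mu^k\cos(\pi/N)\le d(k)\le2\delta\mu^k$. As $N\to\infty$, we get $\mu^{T(\delta)}\to1/2$ and $T(\delta)=\Theta(N^2)$.

The rule of \cite{xyw} needs all neighboring differences to be below $\delta/D$, which requires $\mu^k\le(1+o(1))/(2\pi)$. Its response time is $\Theta(N^2)$. The response time of the max--min rule is $\Theta(N)$.

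Now take $\eta=N^{-2}$ and $\varepsilon=1/2$. The warm-ups in Theorems \ref{main} and \ref{onebit} are both $o(N^2)$. Moreover, $d(k+j)\le\mu^jd(k)/\cos(\pi/N)$ shows that $T((1-\eta)\delta)-T(\delta)=O(1)$. Both of our rules, including the one-bit rule, have response time $O(1)$.
\end{exmp}

\section{Conclusion}\label{concl}
After a warm-up, a fixed linear consensus algorithm can be stopped locally with an arbitrarily small loss of accuracy and no detection delay, even with one extra bit per slot. For deterministic anonymous rules with unrestricted messages, the optimal warm-up is independent of the initial disagreement exactly when the self-weights are bounded below by a constant greater than $1/2$. The predictor relies on constant weights, and its coefficients can be large; rounding errors and noise are not analyzed here. The optimal warm-up with one-bit messages remains open.

\end{document}
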